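\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mce}{\widetilde{\theta}}
\newcommand{\mle}{\widehat{\theta}}

\begin{document}

\title[An elementary proof of Wasserstein bounds for the AMCE and AMLE]
{An elementary proof of the Wasserstein bounds for the approximate MCE
and MLE of the Ornstein--Uhlenbeck drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Es-Sebaiy, Alazemi and Al-Foraih gave Wasserstein rates in the central
limit theorem for two estimators of the drift of an Ornstein--Uhlenbeck
process sampled $n$ times with step $\Delta_n$. With $T=n\Delta_n$, the
rates are $T^{-1/2}+\Delta_n^2$ for the approximate minimum contrast
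estimator and $T^{-1/2}+(n\Delta_n^3)^{1/2}$ for the approximate maximum
likelihood estimator. We obtain the first by integrating by parts in a
weighted sum of chi-square variables, and deduce the second from it by
an algebraic identity. The only quoted result is Stein's inequality.
Both bounds are proved for every step size and every $n\geq3$, with a
constant depending only on the drift.
\end{abstract}

\maketitle

\section{Introduction}

Let $W$ be a standard Brownian motion, let $\theta>0$, and consider the
Ornstein--Uhlenbeck process
\begin{equation}\label{OU}
X_0=0,\qquad dX_t=-\theta X_t\,dt+dW_t,\quad t\geq0.
\end{equation}
The data are the values of $X$ at the times $t_i=i\Delta_n$,
$0\leq i\leq n$, and $T=n\Delta_n$ is the time horizon. The approximate
minimum contrast estimator (AMCE) and the approximate maximum likelihood
estimator (AMLE) of $\theta$ are
\[
\mce_n:=\frac{n}{2\sum_{i=1}^nX_{t_i}^2},\qquad
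\mle_n:=-\frac{\sum_{i=1}^nX_{t_{i-1}}(X_{t_i}-X_{t_{i-1}})}
{\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2}.
\]
We compare their errors, multiplied by $\sqrt{T/(2\theta)}$, with a
standard normal variable $\cN$ in the Wasserstein distance
\[
d_W(U,V):=\sup\big\{|Ef(U)-Ef(V)|:\ f\text{ is $1$-Lipschitz}\big\}.
\]
The following works are the closest to this question.

\begin{itemize}
\item Bishwal \cite{B} and Bishwal and Bose \cite{BB} gave Kolmogorov
bounds for $\mce_n$ and $\mle_n$, respectively. Douissi, Es-Sebaiy,
Kerchev and Nourdin \cite[Theorem 5.4]{DEKN} gave the Wasserstein rate
$T^{-1/2}+(n\Delta_n^2)^{1/2}$ for $\mce_n$.

\item Es-Sebaiy, Alazemi and Al-Foraih \cite[Theorems 3.6 and 4.1]{EAA}
obtained the bounds \eqref{main1} and \eqref{main2} below. For each
estimator they estimate the third and fourth cumulants of a double
Wiener integral and apply the optimal fourth moment theorem
\cite{NP15}. They also use a comparison with the stationary solution,
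hypercontractivity, and the negative moment estimate
\cite[Proposition 6.3]{DEKN}.

\item Es-Sebaiy and Alazemi \cite{EA} treated both estimators in the
Kolmogorov distance. Es-Sebaiy and Chen \cite{EC} studied second moment
estimators for more general Gaussian processes, with a discretization
term $\Delta_n$ in place of $\Delta_n^2$. Douissi \cite{D} studied
fractional Vasicek models, obtaining negative moments from the
Carbery--Wright inequality. These three papers also rest on cumulant
estimates and on \cite{NP15}.
\end{itemize}

Our purpose is a short, self-contained proof of the two main bounds of
\cite{EAA}. We show that there is $C>0$, depending only on $\theta$,
such that for all $n\geq3$ and all $\Delta_n>0$,
\begin{equation}\label{main1}
d_W\left(\sqrt{\frac{T}{2\theta}}\big(\mce_n-\theta\big),\cN\right)
\leq C\left(\frac1{\sqrt T}+\Delta_n^2\right)
\end{equation}
(Theorem \ref{thm-mce}), and
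\begin{equation}\label{main2}
d_W\left(\sqrt{\frac{T}{2\theta}}\big(\mle_n-\theta\big),\cN\right)
\leq C\left(\frac1{\sqrt T}+\sqrt{n\Delta_n^3}\right)
\end{equation}
(Theorem \ref{thm-mle}).

\begin{remark}
These bounds are stated in \cite{EAA} for $n\geq1$, but $n\geq3$ is
necessary. For $n\leq2$, the variable $1/\mce_n$ is at most a constant
times a $\chi^2_n$ variable, so $E\mce_n=\infty$. Also, $\mle_1$ is
undefined and $\mle_2$ has a Cauchy law.
\end{remark}

Three observations replace the tools listed above. First, the error made
in linearizing $\mce_n$ is nonnegative, so its $L^1$ norm is its mean.
One integration by parts formula then controls both this mean and the
normal approximation of the linear term. Second, only negative moments
of orders one and two are needed, and Jensen's inequality supplies them.
Third, $\mle_n$ is exactly $\mce_{n-1}$ times a factor close to one, so
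the AMLE needs no central limit theorem of its own.

\begin{remark}
The individual devices are classical. Combining Stein's inequality with
Gaussian integration by parts is the finite-dimensional case of the
method of \cite{NP09}; for weighted chi-square sums, see also \cite{CD}.
Reducing inverse moments to short blocks of observations is familiar in
time series, see \cite{BP,FW}. Here we let the spacing of the blocks
vary, which makes the bound uniform in $\Delta_n$. The identity
\eqref{ito} is the discrete It\^o formula, standard in unit root theory
\cite{P}. The closest precedent for handling the two estimators together
is \cite{EA}, where both are treated as ratios whose numerator is a
perturbation of the centered denominator.
\end{remark}

Section 2 fixes the notation and the tools. Section 3 proves
\eqref{main1}, and Section 4 deduces \eqref{main2}.

\section{Preliminaries}

\noindent$\bullet$ \textbf{Scaling.}
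The process $\sqrt\theta X_{t/\theta}$ solves \eqref{OU} with drift
parameter $1$. Sampled with step $\theta\Delta_n$, it has horizon
$\theta T$ and estimators $\mce_n/\theta$ and $\mle_n/\theta$. The left
sides of \eqref{main1} and \eqref{main2} are unchanged by this
substitution. Therefore, \emph{except in the statements of the two
theorems, we take $\theta=1$}. We write $\Delta:=\Delta_n$ and
$a:=e^{-\Delta}$.

\medskip
\noindent$\bullet$ \textbf{Covariance and innovations.}
From $X_t=\int_0^te^{-(t-u)}dW_u$ we get
$2E[X_tX_u]=e^{-|t-u|}-e^{-(t+u)}$. In particular,
$s(h):=EX_h^2=(1-e^{-2h})/2$ satisfies
\begin{equation}\label{s}
\frac{h}{1+2h}\leq s(h)\leq\min\Big(h,\frac12\Big).
\end{equation}
For each $h>0$, the variables $X_{lh}-e^{-h}X_{(l-1)h}$, $l\geq1$, are
independent, centered and Gaussian with variance $s(h)$. Since $X_0=0$,
for every $d\geq1$ we have
\begin{equation}\label{block}
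\sum_{l=1}^d\big(X_{lh}-e^{-h}X_{(l-1)h}\big)^2
\leq4\sum_{l=1}^dX_{lh}^2 .
\end{equation}

\medskip
\noindent$\bullet$ \textbf{The Wasserstein distance.}
The definition gives $d_W(-U,\cN)=d_W(U,\cN)$ and, for $r\geq1$,
\begin{equation}\label{perturb}
d_W(rU+V,\cN)\leq r\,d_W(U,\cN)+(r-1)+E|V|.
\end{equation}
Stein's inequality (see \cite[Theorem 3.5.2]{NPbook}) states that, for
every square integrable $F$,
\begin{equation}\label{stein}
d_W(F,\cN)\leq\sup\big\{|E[\varphi'(F)-F\varphi(F)]|:\
\varphi\in C^1(\mathbb R),\ |\varphi'|\leq1\big\}.
\end{equation}

\medskip
\noindent$\bullet$ \textbf{Integration by parts.}
Let $N_1,\dots,N_n$ be independent standard normal variables and let
$\lambda_1,\dots,\lambda_n\geq0$. Put
\begin{equation}\label{QG}
Q=\sum_{j=1}^n\lambda_jN_j^2,\qquad
\Gamma=\sum_{j=1}^n\lambda_j^2N_j^2 .
\end{equation}
If $g\in C^1([0,\infty))$ has a bounded derivative, integration by parts
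in $N_j$ gives $E[(N_j^2-1)g(Q)]=2\lambda_jE[N_j^2g'(Q)]$. Multiplying
by $\lambda_j$ and summing, we find
\begin{equation}\label{ibp}
E[(Q-EQ)g(Q)]=2E[\Gamma g'(Q)].
\end{equation}

Below, $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. In lemmas and proofs,
$C$ stands for an absolute constant, not necessarily the same at each
occurrence.

\section{Approximate minimum contrast estimator}

Set
\[
Q:=\frac1{\mce_n}=\frac2n\sum_{i=1}^nX_{t_i}^2,\qquad
K_{ij}:=2E[X_{t_i}X_{t_j}]=a^{|i-j|}-a^{i+j},\quad 1\leq i,j\leq n.
\]
An orthogonal change of coordinates puts $Q$ in the form \eqref{QG},
where the $\lambda_j$ are the eigenvalues of $K/n$. We only need to
estimate three numbers:
\[
m:=\sum_j\lambda_j=EQ,\qquad v:=\sum_j\lambda_j^2=E\Gamma,\qquad
\lambda:=\max_j\lambda_j .
\]

\begin{lemma}\label{lem-spec}
For all $n\geq1$ and $\Delta>0$,
\[
0\leq1-m\leq\frac1T,\qquad \lambda\leq\frac{2+\Delta}{T},\qquad
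|1-Tv|\leq\Delta^2+\frac2{\sqrt T}.
\]
\end{lemma}

\begin{proof}
We use $\sum_{k\geq1}a^k\leq1/\Delta$ and $0\leq K_{ij}\leq a^{|i-j|}$.
The first claim follows from $1-m=\frac1n\sum_{i=1}^na^{2i}$. The second
holds because $n\lambda$ is at most the largest row sum of $K$, hence at
most $1+2/\Delta$.

For the third, note that $n^2v=\sum_{i,j}K_{ij}^2$, that
$K_{ij}^2\geq a^{2|i-j|}-2a^{i+j}$, and that
\[
\sum_{k\in\mathbb Z}a^{2|k|}=\coth\Delta,\qquad
\sum_{k\in\mathbb Z}|k|a^{2|k|}=\frac1{2\sinh^2\Delta}\leq\frac1{\Delta^2}.
\]
Consequently,
\[
n\coth\Delta\geq n^2v\geq
\sum_{k\in\mathbb Z}(n-|k|)a^{2|k|}-\frac2{\Delta^2}
\geq n\coth\Delta-\frac3{\Delta^2}.
\]
Multiply by $\Delta/n$ and use $1\leq\Delta\coth\Delta\leq1+\Delta^2$.
This gives $Tv-1\leq\Delta^2$ and, since $v\geq0$, also
$1-Tv\leq\min(1,3/T)\leq2/\sqrt T$.
\end{proof}

\begin{lemma}\label{lem-neg}
If $p\in\{1,2\}$ and $n\geq2p+1$, then $\|\mce_n\|_p\leq C(1+1/T)$.
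\end{lemma}

\begin{proof}
Let $d=2p+1$ and $k=\lfloor n/d\rfloor\geq n/(2d)$. For $1\leq j\leq k$,
the left side of \eqref{block} with $h=t_j$ equals $s(t_j)\xi_j$, where
$\xi_j$ has the $\chi^2_d$ law. For fixed $l\leq d$, the indices
$l,2l,\dots,kl$ are distinct and at most $n$. Hence
\[
\sum_{j=1}^ks(t_j)\xi_j\leq4\sum_{l=1}^d\sum_{j=1}^kX_{t_{lj}}^2\leq2dnQ.
\]
By \eqref{s}, the total weight satisfies
\[
w:=\sum_{j=1}^ks(t_j)\geq\frac{k^2\Delta}{2(1+2T)}
\geq\frac{nT}{8d^2(1+2T)}.
\]
The convexity of $x\mapsto x^{-p}$ gives the pointwise bound
\[
Q^{-p}\leq\Big(\frac{2dn}{w}\Big)^p\sum_{j=1}^k\frac{s(t_j)}{w}\,\xi_j^{-p}.
\]
Take expectations, and note that $E\xi_j^{-p}=E\xi_1^{-p}<\infty$
because $d>2p$.
\end{proof}

\begin{theorem}\label{thm-mce}
For every $\theta>0$ there is a constant $C$ such that \eqref{main1}
holds for all $n\geq3$ and $\Delta_n>0$.
\end{theorem}

\begin{proof}
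We have the exact decomposition
\[
\sqrt{T/2}\,\big(\mce_n-1\big)=-F+\sqrt{T/2}\,D,
\]
where
\[
F:=\sqrt{T/2}\,(Q-m),\qquad D:=1-m+\frac{(1-Q)^2}{Q}\geq0.
\]

For $\varphi$ as in \eqref{stein}, formula \eqref{ibp} gives
$E[F\varphi(F)]=TE[\Gamma\varphi'(F)]$. Moreover,
$\operatorname{Var}\Gamma=2\sum_j\lambda_j^4\leq2\lambda^3m\leq2\lambda^3$.
Thus, by Lemma \ref{lem-spec},
\begin{equation}\label{linear}
d_W(F,\cN)\leq E|1-T\Gamma|\leq|1-Tv|+T\sqrt{2\lambda^3}
\leq\Delta^2+C\frac{(1+\Delta)^{3/2}}{\sqrt T}.
\end{equation}

Since $D\geq0$ and $EF=0$, we have $E|D|=E\mce_n-1$. Apply \eqref{ibp}
again, now with $g(x)=1/(x+\delta)$, $\delta>0$. As
$\Gamma\leq\lambda Q$,
\[
E\frac{m-Q}{Q+\delta}=2E\frac{\Gamma}{(Q+\delta)^2}\leq2\lambda E\mce_n.
\]
By Lemma \ref{lem-neg} and dominated convergence, we may let
$\delta\downarrow0$ to get $mE\mce_n-1\leq2\lambda E\mce_n$. The two
lemmas now yield
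\begin{equation}\label{remainder}
E|D|\leq\min(1,\,1-m+2\lambda)\,E\mce_n
\leq C\min\Big(1,\frac{1+\Delta}{T}\Big)\Big(1+\frac1T\Big)
\leq C\frac{1+\Delta}{T}.
\end{equation}

By \eqref{perturb}, \eqref{linear} and \eqref{remainder}, the left side
of \eqref{main1} is at most $\Delta^2+C(1+\Delta)^{3/2}/\sqrt T$. The
last term is at most $C/\sqrt T$ if $\Delta\leq1$. If $\Delta>1$, then
$T>1$ and it is at most $C\Delta^2$.
\end{proof}

\begin{remark}
In \cite{EAA}, the AMCE is also written with the sum over
$0\leq i\leq n-1$. That version equals $\frac n{n-1}\mce_{n-1}$, where
$\mce_{n-1}$ is computed with the same step $\Delta$. It satisfies
\eqref{main1} as soon as it is integrable, that is, for $n\geq4$.
Indeed, apply Theorem \ref{thm-mce} to $\mce_{n-1}$, and then
\eqref{perturb} with $r=\sqrt{n/(n-1)}$ and
$V=\sqrt{T/2}\,\mce_{n-1}/(n-1)$. By Lemma \ref{lem-neg},
$r-1+E|V|\leq C(1+\Delta)/\sqrt T$, which is absorbed as above.
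\end{remark}

\begin{remark}
The intermediate Theorem 3.4 of \cite{EAA} asserts the rate
$\Delta^2+1/T$, faster than \eqref{linear}, for
$\sqrt{T/2}\,\big(\frac2n\sum_{i=0}^{n-1}X_{t_i}^2-1\big)$. That rate
fails for $\Delta=n^{-1/2}$, since the mean of this variable is then
asymptotic to $-(8T)^{-1/2}$. As the proof above shows, the rate
\eqref{linear} is enough.
\end{remark}

\section{Approximate maximum likelihood estimator}

Let $n\geq3$, and put
\[
T':=T-\Delta\geq\frac{2T}3,\qquad S:=\sum_{i=1}^{n-1}X_{t_i}^2,\qquad
\eta_i:=X_{t_i}-aX_{t_{i-1}}.
\]
Summing the identity $-2x(y-x)=(y-x)^2-(y^2-x^2)$ along the sample gives
\begin{equation}\label{ito}
-2\sum_{i=1}^nX_{t_{i-1}}(X_{t_i}-X_{t_{i-1}})
=\sum_{i=1}^n(X_{t_i}-X_{t_{i-1}})^2-X_T^2 .
\end{equation}
Divide by $2\Delta S$. With $\mce_{n-1}=(n-1)/(2S)$, the AMCE for $n-1$
observations at step $\Delta$, we obtain
\begin{equation}\label{link}
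\mle_n=\mce_{n-1}\Big(1+\frac{R}{T'}\Big),\qquad
R:=\sum_{i=1}^n(X_{t_i}-X_{t_{i-1}})^2-X_T^2-T'.
\end{equation}

\begin{lemma}\label{lem-R}
We have $\|R\|_2\leq C\min(1,T)(1+n\Delta^2)$.
\end{lemma}

\begin{proof}
Since $X_{t_i}-X_{t_{i-1}}=\eta_i-(1-a)X_{t_{i-1}}$,
\[
R=\sum_{i=1}^n\big(\eta_i^2-s(\Delta)\big)
-2(1-a)\sum_{i=1}^nX_{t_{i-1}}\eta_i+(1-a)^2S-X_T^2
+\big(ns(\Delta)-T'\big).
\]
Each of the two sums has orthogonal terms, because $\eta_i$ is
independent of the past. By \eqref{s}, $1-a\leq\Delta$ and
$\|X_t^2\|_2=\sqrt3\,s(t)$, the five parts have $L^2$ norms at most
\[
\sqrt{2n}\,\Delta,\qquad \sqrt n\,\Delta,\qquad n\Delta^2,\qquad
\sqrt3\min(1,T),\qquad \Delta+2n\Delta^2,
\]
respectively. If $T\geq1$, conclude with
$\sqrt n\,\Delta\leq1+n\Delta^2$. If $T<1$, conclude with
$n\Delta^2\leq\sqrt n\,\Delta\leq T$.
\end{proof}

Theorem 4.1 of \cite{EAA} also contains a version of \eqref{main2}
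normalized by the variance of
\[
G_n:=\frac1{\sqrt T}\sum_{i=1}^nX_{t_{i-1}}
\big(X_{t_i}-e^{-\theta\Delta_n}X_{t_{i-1}}\big).
\]
We include it as the second assertion below.

\begin{theorem}\label{thm-mle}
For every $\theta>0$ there is a constant $C$ such that \eqref{main2}
holds for all $n\geq3$ and $\Delta_n>0$. Moreover, for every $\tau>0$
there is $C_\tau$, depending only on $\theta$ and $\tau$, such that for
$n\geq3$ and $T\geq\tau$,
\begin{equation}\label{main3}
d_W\left(\frac{\sqrt T}{2\theta\sqrt{EG_n^2}}\big(\mle_n-\theta\big),\cN\right)
\leq C_\tau\left(\frac1{\sqrt T}+\sqrt{n\Delta_n^3}\right).
\end{equation}
\end{theorem}

\begin{proof}
Write
\[
U:=\sqrt{T/2}\,\big(\mle_n-1\big),\qquad
\varepsilon:=\frac1{\sqrt T}+\Delta\sqrt T=\frac{1+n\Delta^2}{\sqrt T}.
\]
Then \eqref{main2} reads $d_W(U,\cN)\leq C\varepsilon$.

\smallskip
\emph{The case $n\geq6$, $\Delta\leq1$.} By \eqref{link}, the
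Cauchy--Schwarz inequality and Lemmas \ref{lem-neg} and \ref{lem-R},
\[
\sqrt T\,E\big|\mle_n-\mce_{n-1}\big|
\leq\frac{\sqrt T}{T'}\|\mce_{n-1}\|_2\|R\|_2
\leq C\Big(1+\frac1T\Big)\min(1,T)\,\varepsilon\leq C\varepsilon.
\]
Theorem \ref{thm-mce} for $\mce_{n-1}$, followed by \eqref{perturb} with
$r=\sqrt{T/T'}\leq1+1/n$, gives
\[
d_W(U,\cN)\leq C\Big(\frac1{\sqrt T}+\Delta^2\Big)+\frac1n+C\varepsilon
\leq C\varepsilon,
\]
since here $\Delta^2\leq\Delta\sqrt T$ and $1/n\leq1/\sqrt T$.

\smallskip
\emph{The remaining cases.} A crude estimate suffices. We have
$\Delta\mle_n=1-a-S^{-1}\sum_{i=1}^nX_{t_{i-1}}\eta_i$, and
$\sum_{i=1}^{n-1}\eta_i^2\leq4S$ by \eqref{block}. The Cauchy--Schwarz
inequality yields
\[
\Delta|\mle_n|\leq1+\Big(\frac1S\sum_{i=1}^n\eta_i^2\Big)^{1/2}
\leq3+\frac{2|\eta_n|}{\sqrt{\eta_1^2+\eta_2^2}}.
\]
As $n\geq3$, the last fraction has the law of
$2|N_3|/\sqrt{N_1^2+N_2^2}$, which is integrable. Therefore
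\begin{equation}\label{crude}
d_W(U,\cN)\leq E|U|+1\leq C\big(\sqrt T/\Delta+\sqrt T+1\big).
\end{equation}
If $\Delta>1$, this is at most $C\sqrt T\leq C\varepsilon$. If
$\Delta\leq1$ and $n\leq5$, then $T\leq5$ and it is at most
$C/\sqrt T\leq C\varepsilon$. This proves \eqref{main2}.

\smallskip
\emph{The second normalization.} The variable in \eqref{main3} is also
invariant under the scaling of Section 2. For $\theta=1$ it equals $rU$,
where
\[
r^{-2}=2EG_n^2=\frac{s(\Delta)}{\Delta}\,\mu,\qquad
\mu:=\frac2n\sum_{i=0}^{n-1}s(t_i)=1-\frac1n\sum_{i=0}^{n-1}a^{2i}.
\]
We have $0\leq1-\mu\leq1/n+1/T$, and $\mu\geq T'/(1+2T)$ by \eqref{s}.
So, for $T\geq\tau$,
\[
1\leq r\leq r^2\leq(1+2\Delta)\Big(1+C_\tau\Big(\frac1n+\frac1T\Big)\Big).
\]
If $\Delta\leq1$, then $r\leq C_\tau$ and
$r-1\leq C_\tau(\Delta+1/T)\leq C_\tau\varepsilon$. If $\Delta>1$, then
$r\leq C_\tau\Delta$, while $d_W(U,\cN)\leq C\sqrt T$ by \eqref{crude}.
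In both cases \eqref{perturb} gives \eqref{main3}.
\end{proof}

\begin{remark}
A lower bound on $T$ is automatic in the regime $T\to\infty$ of
\cite{EAA}, and \eqref{main3} fails without one. To see this, fix $n$
and let $\Delta\to0$. Then $r\sqrt T\geq1$, because $\mu\leq T$. Also,
$\Delta\mle_n$ converges in law to the corresponding ratio for a
Gaussian random walk, which is almost surely nonzero. By Fatou's lemma,
the left side of \eqref{main3} is at least of order $\Delta^{-1}$,
whereas $\varepsilon$ is of order $\Delta^{-1/2}$.
\end{remark}

\end{document}
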